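\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPl}{\mathcal P_{\mathrm{lin}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[The narrowest certainty bands]{The narrowest certainty bands for the conditional distribution function of analytic growth curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $n$ individuals is measured once, at a random age independent of its growth curve. The curves are analytic on a fixed complex neighbourhood of the age interval, are bounded there by a large enough constant, and have slopes in a given interval of length $V$. They may cross. The conditional density is at most $M$. The density of the age is continuous and positive, with minimum $f_*$ on the interior interval under study. In this model, we prove that the narrowest uniform asymptotic certainty band for the conditional cumulative distribution function has half-width
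\[
\frac{1+\sqrt2}{4\pi}\sqrt{\frac{MV}{f_*}}\;\frac{\log n}{\sqrt n}.
\]
This is also the asymptotic minimax risk in supremum norm. An estimator whose pointwise error is negligible at this scale loses at least a factor $4-2\sqrt2$, and we determine the whole trade-off between the two errors. Simultaneous bands for all the percentile curves follow.
\end{abstract}
\maketitle

\subsection*{Keywords:} Conditional cumulative distribution function, certainty bands, exact minimax constant, logarithmically correlated field, random coefficients, growth charts.

\section{\bf Introduction}
\subsection{Motivations}

Let $(X_i,Y_i)$, $1\leqslant i\leqslant n$, be independent copies of a pair $(X,Y)$ of real random variables, which we think of as the age and the weight of an individual. A growth chart is a picture of the conditional cumulative distribution function ({\it cond-cdf})
\[
F(t|x)=\PP(Y\leqslant t\,|\,X=x).
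\]
Fix a compact interval $I$ of ages. We write $\|\cdot\|$ for the supremum over $x\in I$ and $t\in\R$, and $f_*$ for the minimum on $I$ of the density $f_X$ of $X$.

Einmahl and Mason~\cite{EM} found the exact uniform size of the random fluctuations of the kernel estimator of $F$, and Deheuvels and Mason~\cite{DM} turned laws of this kind into simultaneous bands. Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin~\cite{FFMM}, with fetal weight charts in view, treated the local linear estimator $\widehat F^{(1)}_n$ with kernel $K$ and bandwidth $h_n$. Their result is our starting point.

\begin{theorem}[see Theorem 2.1 in~\cite{FFMM}]\label{T:old}
Under the conditions of~\cite{FFMM} on $K$ and on the law of $(X,Y)$, if $h_n\to0$ and $nh_n/\log n\to\infty$, then, for a non-random centering $\widehat\E\widehat F_n^{(1)}$,
\[
\sqrt{\frac{nh_n}{\log(1/h_n)}}\,\big\|\widehat F^{(1)}_n-\widehat\E\widehat F_n^{(1)}\big\|\xrightarrow[n\to\infty]{\PP}\frac{\|K\|_2}{\sqrt{2f_*}}.
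\]
\end{theorem}

If the bias is negligible, this gives a \emph{certainty band}: the coverage tends to one when the width is multiplied by $1+\varepsilon$, and to zero when it is multiplied by $1-\varepsilon$. Two questions remain. What property of a growing population controls the bias? And how narrow can a certainty band be, when every estimator is allowed?

The usual answer to the first question is to take $x\mapsto F(t|x)$ twice differentiable, as in Xie~\cite{Xie}. But what a growth model describes is the curve $G$ of each individual, of which a cross-sectional study shows one point $Y=G(X)$. Polynomial, logistic and Gompertz curves are all analytic. This smoothness does not pass to $F$: even in a population of straight lines with bounded conditional density, $F(t|\cdot)$ can have corners (Section~\ref{S:growth}).

We answer both questions for populations of bounded analytic curves with slopes in a given interval and bounded conditional density. The optimal half-width is of order $\log n/\sqrt n$, we find its exact constant, and no condition on the bias is left to check. Our assumptions differ from those of Theorem~\ref{T:old}, which we neither use nor generalize.

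Exact minimax constants in supremum norm are known for H\"older regression functions, by Korostelev~\cite{Ko}, Donoho~\cite{Do} and Ga\"iffas~\cite{Ga}, and for an analytic signal, by Golubev, Levit and Tsybakov~\cite{GLT}. In those problems one scale governs the error at each point, and a kernel estimator is optimal. Here all the scales between $1$ and $n^{-1/2}$ contribute, and the nearly unbiased linear estimator misses the constant. Recent minimax results for conditional laws, such as~\cite{KTG,PMK}, concern rates for integrated losses. For straight lines, our model is the random coefficient regression of Beran, Feuerverger and Hall~\cite{BFH}, who estimate the density of the coefficients. It is a form of tomography, where linear functionals were studied by Bickel and Ritov~\cite{BR}. We know of no earlier exact constant in supremum norm for the {\it cond-cdf} in this model.

Several ingredients come from elsewhere. Our kernel exploits the cone-shaped spectrum of a Radon transform (Rattey and Lindgren~\cite{RL}). The upper bound uses Maurey's sampling argument~\cite{Pi}, a minimum distance estimator in the manner of Yatracos~\cite{Ya}, and a comparison of scales in the manner of Lepski~\cite{Le}. Proposition~\ref{P:mix} adapts the truncated second moment method for multiplicative chaos (Kahane~\cite{Ka}, Berestycki~\cite{Be}); a related detection threshold on trees is in Arias-Castro {\it et al.}~\cite{ACHZ}. A sum of two square roots, like our $1+1/\sqrt2$, is familiar from exact variable selection (see Butucea {\it et al.}~\cite{BNST}).

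We set out the model and a family of linear estimators below. Section~\ref{S:main} contains the main theorems, and Section~\ref{S:bands} the resulting bands for the {\it cond-cdf} and the quantiles. Section~\ref{S:growth} discusses growth models. The proofs are gathered in Section~\ref{S:proofs}.

\subsection{Notations and assumptions}\label{S:not}

Let $J$ be a compact interval, of length $|J|$, whose interior contains the non-degenerate interval $I$. We assume throughout:
\begin{enumerate}
\item[(X)] $X$ takes its values in $J$, $f_X$ is continuous and positive on $J$, and $Y=G(X)$, where $G:J\to\R$ is a random function independent of $X$.
\end{enumerate}
Thus $F(t|x)=\PP(G(x)\leqslant t)$. The density $f_X$ is fixed, and the law of $G$ is called the \emph{population}. Given $\rho,B,M>0$ and $v_-<v_+$, let $\cP$ be the set of the populations such that:
\begin{enumerate}
\item[(G.1)] almost surely, $G$ extends to a holomorphic function on $\{z\in\mathbb C:\operatorname{dist}(z,J)<\rho\}$, of modulus at most $B$;
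\item[(G.2)] almost surely, $v_-\leqslant G'\leqslant v_+$ on $J$;
\item[(G.3)] for each $x\in J$, the variable $G(x)$ has a density bounded by $M$.
\end{enumerate}
Let $\cPl\subset\cP$ consist of the populations of straight lines. Put $V=v_+-v_-$ and $\bar v=\max(|v_-|,|v_+|)$. The lower bounds need enough lines to be available:
\begin{enumerate}
\item[(B)] $B>1/(2M)+\bar v(|J|+\rho)$.
\end{enumerate}
We write $p=(x,t)$, $F(p)=F(t|x)$ and $Q=I\times[-B,B]$. By (G.2-3),
\begin{equation}\label{E:lip}
|F(t|x)-F(t'|x')|\leqslant M\big(|t-t'|+\bar v|x-x'|\big).
\end{equation}
The results are stated in terms of
\begin{equation}\label{E:const}
\sigma=\frac1\pi\sqrt{\frac{MV}{2f_*}},\qquad \lambda_n=\sigma\frac{\log n}{\sqrt n},\qquad \theta=\frac12\Big(1+\frac1{\sqrt2}\Big),\qquad L_n=\theta\lambda_n.
\end{equation}

We now define the linear estimators. Let
\[
\Phi(y)=\frac12+\frac2\pi\arctan y-\frac1\pi\arctan\frac y2,\qquad \Psi(y)=\frac1\pi\log\frac{y^2+1}{\sqrt{y^2+4}}.
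\]
Then $\Phi$ is a distribution function, with density $6/\{\pi(y^2+1)(y^2+4)\}$. Choose $w_-<v_-$, $w_+>v_+$ and $\Omega=C_0\log n$, with $C_0$ as in Lemma~\ref{L:rep}. For $\delta>0$, put $y_\pm=(y+w_\pm u)/\delta$ and
\begin{equation}\label{E:kernel}
\kappa_\delta(u,y)=\frac{e^{-\Omega u^2}}{2\pi u}\Big[\{\Phi(y_+)+\Phi(y_-)\}\sin\Omega u+\{\Psi(y_+)-\Psi(y_-)\}\cos\Omega u\Big],
\end{equation}
extended to $u=0$ by continuity. Cut $J$ into $\lceil n^{2/3}\rceil$ cells of equal length $\ell$. If $J_i$ is the cell of $X_i$ and $n_i$ the number of observations in that cell, set
\begin{equation}\label{E:lin}
\widehat F_\delta(t|x)=\sum_i\frac1{n_i}\int_{J_i}\kappa_\delta(u-x,t-Y_i)\,du .
\end{equation}
We shall see that this estimates $F_\delta(t|x)=\E\,\Phi((t-G(x))/\delta)$ with negligible bias.

\section{\bf The exact uniform risk}\label{S:main}

\begin{theorem}\label{T:main}
Assume (X) and (B), and let
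\[
L_n=\frac{1+\sqrt2}{4\pi}\sqrt{\frac{MV}{f_*}}\;\frac{\log n}{\sqrt n},
\]
as in \eqref{E:const}. There are estimators $\widetilde F_n$ such that, for every $0<\varepsilon<1$,
\begin{equation}\label{E:up}
\inf_{\cP}\PP\big(\|\widetilde F_n-F\|\leqslant(1+\varepsilon)L_n\big)\longrightarrow1.
\end{equation}
Conversely, with $T_n$ ranging over all estimators,
\begin{equation}\label{E:low}
\sup_{T_n}\inf_{\cPl}\PP\big(\|T_n-F\|\leqslant(1-\varepsilon)L_n\big)\longrightarrow0.
\end{equation}
Moreover, for every class $\cP'$ with $\cPl\subset\cP'\subset\cP$,
\begin{equation}\label{E:risk}
L_n^{-1}\inf_{T_n}\sup_{\cP'}\E\|T_n-F\|\longrightarrow1.
\end{equation}
\end{theorem}

Uniform optimality has a cost at individual points, which the next theorem gives exactly. Call $(b,c)\in[0,\infty)^2$ \emph{attainable} if some estimators $T_n$ satisfy, for every $\varepsilon>0$,
\begin{gather*}
\sup_{\cP}\sup_{p\in Q}\PP\big(|T_n(p)-F(p)|>(b+\varepsilon)\lambda_n\big)\longrightarrow0,\\
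\sup_{\cP}\PP\big(\|T_n-F\|>(c+\varepsilon)\lambda_n\big)\longrightarrow0.
\end{gather*}

\begin{theorem}\label{T:trade}
Under (X) and (B), the pair $(b,c)$ is attainable if and only if $c\geqslant\theta$ and $b+c\geqslant1$.
\end{theorem}

Both theorems are proved in Section~\ref{S:proofs}.

\begin{remark}\hspace{0.1cm}
\begin{enumerate}
\item The constant involves neither $\rho$ nor $B$. To first order, it is of no help to know that the curves are straight lines.
\item The pair $(0,1)$ is attained by \eqref{E:lin}, computed on a grid with $\delta=\sqrt{\log n/n}$ and $w_\pm\to v_\pm$ slowly. Every estimator with $b=0$ needs a band that is wider than the optimal one by at least the factor $1/\theta=4-2\sqrt2\approx1.17$.
\item Here is the idea behind $\theta$. A peak of $F$ of height $\lambda_n$, placed at random among about $n$ sites, cannot be detected. A population can carry about $\sqrt n$ randomly placed peaks, and the lowering of one of them by $\lambda_n/\sqrt2$ cannot be detected either. So an apparent peak of height $\lambda_n$ may have true height $0$ or $(1+1/\sqrt2)\lambda_n$. The upper bound shows that no population is worse than this.
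\item The estimator $\widetilde F_n$ uses the constants in (G.1-3) and the number $f_*$. It involves a search over a large finite set, and we do not claim that it can be computed quickly. The theorems are first order statements, with no guarantee at a given $n$.
\end{enumerate}
\end{remark}

\section{\bf Uniform asymptotic certainty bands}\label{S:bands}
\subsection{Application to the {\it cond-cdf}}

We apply \eqref{E:up} to $\widetilde F_n$, and \eqref{E:low} to the midline of an arbitrary band.

\begin{corollary}
Assume (X) and (B), and let $0<\varepsilon<1$. The band $[\widetilde F_n\pm(1+\varepsilon)L_n]$ contains $F$ on all of $I\times\R$ with probability tending to one, uniformly over $\cP$. For any data-dependent band $[F_n^-,F_n^+]$,
\[
\inf_{\cPl}\PP\Big(F_n^-\leqslant F\leqslant F_n^+\text{ on }I\times\R\ \text{ and }\ \|F_n^+-F_n^-\|\leqslant2(1-\varepsilon)L_n\Big)\longrightarrow0 .
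\]
\end{corollary}

The jump of the coverage from zero to one is therefore a property of the statistical problem, whichever estimator is used.

\subsection{Application to the conditional quantiles}

For real $\alpha$, let $q_\alpha(x)=\inf\{t:F(t|x)\geqslant\alpha\}\in[-\infty,\infty]$, and define $\widetilde q_\alpha(x)$ from $\widetilde F_n$ in the same way.

\begin{corollary}\label{C:q}
Assume (X) and (B), let $\varepsilon>0$ and put $d_n=(1+\varepsilon)L_n$. With probability tending to one, uniformly over $\cP$, we have for all $x\in I$ and $0<\alpha<1$
\[
q_{\alpha-2d_n}(x)\leqslant\widetilde q_{\alpha-d_n}(x)\leqslant q_\alpha(x)\leqslant\widetilde q_{\alpha+d_n}(x)\leqslant q_{\alpha+2d_n}(x).
\]
\end{corollary}

Indeed, when $\|\widetilde F_n-F\|\leqslant d_n$, each of the two functions is at least $\alpha-d_n$ wherever the other is at least $\alpha$, for every real $\alpha$. The band $[\widetilde q_{\alpha-d_n},\widetilde q_{\alpha+d_n}]$ needs the bound $M$, but no estimate of the conditional density. We make no claim of optimality for it.

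\section{\bf Application to models of fetal growth}\label{S:growth}

The parametric competitor in~\cite{FFMM} is one quadratic curve plus noise. Give instead to each fetus its own three coefficients, with any joint law compatible with (G.1-3). The resulting class lies between $\cPl$ and $\cP$, so \eqref{E:risk} is its minimax risk. For suitable $\rho$, $B$ and $v_\pm$, and under (G.3), the upper bound also covers mixtures of logistic or Gompertz curves with parameters in a compact set. A bounded additive measurement error is absorbed into $G$, provided that the curve and the error are jointly independent of the age. For autopsy data, the independence in (X) is a real restriction. We do not reanalyse the data of~\cite{FFMM}.

\begin{remark}\hspace{0.1cm}
\begin{enumerate}
\item A corner in a percentile curve need not reflect a change in the growth of any individual. Let $G(x)=U+Wx$, with $W$ uniform on $[-1,1]$ and independent of $U$. Suppose that the density of $U$ equals $c_->0$ just left of $0$, and $c_+>0$ just right of $0$, with $c_+\neq c_-$. For small $x$, and $\alpha=F(0|0)$,
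\[
F(0|x)=\alpha+\frac{c_+-c_-}4|x|,\qquad q_\alpha(x)=\frac{\sqrt{c_-}-\sqrt{c_+}}{\sqrt{c_-}+\sqrt{c_+}}\,|x| .
\]
\item Assumption (G.3) cannot simply be dropped. The conditional laws of the simulation model (M$_2$) of~\cite{FFMM} are those of $G(x)=Wx$. As $\eta\downarrow0$, the law of $(X,WX+\eta)$ tends in total variation to that of $(X,WX)$, while the two values of $F(0|0)$ differ by $1$. If $0\in I$, no estimator is uniformly consistent over such populations.
\end{enumerate}
\end{remark}

\section{\bf Proofs}\label{S:proofs}

Throughout, $n$ is large. The constants $C$ and the terms $O(\cdot)$, $o(\cdot)$ may depend on the fixed parameters, but not on the population or on the points considered. We write $\mathcal Fg(\zeta)=\int g(y)e^{-i\zeta y}dy$.

\subsection{Upper bound part}

Fix $w_\pm$ and an integer $N\geqslant2$. Let $\sigma'$ and $\lambda_n'$ be defined by \eqref{E:const} with $V'=w_+-w_-$ in place of $V$. Put $\tau_j=j/N$ and
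\[
\delta_j=n^{-\tau_j/2}\sqrt{\log n}\quad(1\leqslant j\leqslant N),\qquad Q_n=Q\cap n^{-1/2}\mathbb Z^2 .
\]
The grid $Q_n$ has $O(n)$ points. By \eqref{E:lip} it is enough to estimate $F$ on $Q_n$. Since $\Phi$ has a finite first moment, we also have
\begin{equation}\label{E:smooth}
\|F_{\delta_N}-F\|\leqslant C\delta_N=o(\lambda_n).
\end{equation}
For a kernel $k$ and $p=(x,t)\in Q$, write $k_p(u,y)=k(u-x,t-y)$. In this part, the norms of such functions are taken on $D=J\times[-B,B]$.

\medskip
\noindent{\bf Step 1: a reproducing formula.}

\begin{lemma}\label{L:rep}
If $C_0$ is large enough, then for every curve $g$ satisfying (G.1-2), every $(x,t)\in Q$ and $n^{-1/2}\leqslant\delta\leqslant1$,
\[
\Big|\int_J\kappa_\delta(u-x,t-g(u))\,du-\Phi\Big(\frac{t-g(x)}\delta\Big)\Big|\leqslant\frac1n .
\]
\end{lemma}

\begin{proof}
The function $\Lambda(z)=1+\frac i\pi\{2\log(z+i)-\log(z+2i)\}$ is holomorphic for $\operatorname{Im}z>-1$, and equals $\Phi+i\Psi$ on $\R$. Put
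\[
H_\pm(z)=\Lambda\Big(\frac{t-g(x+z)+w_\pm z}\delta\Big)\,e^{\pm i\Omega z-\Omega z^2}.
\]
Cauchy's estimates give $|\operatorname{Im}g(u+is)-sg'(u)|\leqslant Cs^2$ for $u\in J$ and $|s|\leqslant\rho/2$. Since $w_-<v_-\leqslant g'\leqslant v_+<w_+$, there is a fixed $0<r<\min(\rho,1)/2$ such that the argument of $\Lambda$ in $H_\pm$ has nonnegative imaginary part on the rectangle $(J-x)\pm i[0,r]$. So $H_\pm$ is holomorphic near this rectangle, and the factor $\Lambda(\cdot)$ is $O(\log n)$ on it.

At $z=u\pm is$ the exponential factor has modulus $e^{-\Omega(u^2+s-s^2)}$. On the three non-real sides this is at most $e^{-c_1\Omega}$, with $c_1=\min\{r/2,\operatorname{dist}(I,\partial J)^2\}$, and $|z|$ is bounded below. Cauchy's theorem, with an indentation at $0$, yields
\[
\mathrm{p.v.}\int_{J-x}\frac{H_\pm(u)}u\,du=\pm i\pi\Lambda\Big(\frac{t-g(x)}\delta\Big)+O(e^{-c_1\Omega}\log n).
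\]
For real $u$, the real part of $\{H_+(u)-H_-(u)\}/(2\pi iu)$ is $\kappa_\delta(u,t-g(x+u))$. Subtract the two identities and take $C_0\geqslant2/c_1$.
\end{proof}

\noindent{\bf Step 2: bounds on the kernel.}
Let $\kappa^{\rm s}_\delta$ and $\kappa^{\rm c}_\delta$ be the parts of \eqref{E:kernel} containing the sine and the cosine.

\begin{lemma}\label{L:ker}
Let $n^{-1/2}\leqslant\delta\leqslant\delta'\leqslant(\log n)^{-2}$ and $p,q\in Q$. Then:
\begin{enumerate}
\item[(a)] $|\kappa^{\rm s}_\delta|+|\kappa^{\rm c}_\delta|\leqslant C/\delta$ and $\|\partial_y\kappa_{\delta,p}\|_1\leqslant C\log^2n$;
\item[(b)] $\|\kappa^{\rm s}_{\delta,p}\|_2^2\leqslant C\log n$ and $\|\kappa^{\rm s}_{\delta,p}-\kappa^{\rm s}_{\delta,q}\|_2^2\leqslant C|p-q|\log^4n$;
\item[(c)] $\displaystyle\int_\R\kappa^{\rm c}_\delta(u,y)^2dy\leqslant\min\Big(\frac C\delta,\frac{V'}{4\pi^2|u|}\Big)$ and $\|\kappa^{\rm c}_{\delta,p}-\kappa^{\rm c}_{\delta,q}\|_2\leqslant C|p-q|/\delta$;
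\item[(d)] $\displaystyle|\kappa_\delta(u,y)-\kappa_{\delta'}(u,y)|\leqslant\frac{C\log n}{|u|+\delta}\sum_\pm\frac{\delta'}{\delta'+|y+w_\pm u|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa_\delta^{\rm s}=a(u)\{\Phi(y_+)+\Phi(y_-)\}$, where $|a|\leqslant\min(\Omega,1/|u|)$ and $|a'|\leqslant C\Omega^2$. Also $\kappa_\delta^{\rm c}=b(u)\Gamma(u,y)$, where $b(u)=e^{-\Omega u^2}\cos\Omega u$ and
\begin{equation}\label{E:Gamma}
\Gamma(u,y)=\frac{\Psi(y_+)-\Psi(y_-)}{2\pi u}=\frac1{2\pi\delta}\int_{w_-}^{w_+}\Psi'\Big(\frac{y+vu}\delta\Big)dv .
\end{equation}

(a) We have $|\Psi'(y)|\leqslant C/(1+|y|)$ and $\Psi''\in L^1$. This gives the first bound. For bounded $u$, the two forms of $\Gamma$ give $\int_{|y|\leqslant2B}|\partial_y\Gamma|\,dy\leqslant C\min(1/\delta,\log n/|u|)$. Integrate in $u$; the sine part adds $O(\Omega)$.

(b) Use the bounds on $a$ and $a'$, and $\int|\Phi((y+h)/\delta)-\Phi(y/\delta)|^2dy\leqslant|h|$.

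(c) In $L^2$ we have $\mathcal F\Psi'(\zeta)=-i\operatorname{sgn}(\zeta)\varphi(\zeta)$, with $\varphi(\zeta)=2e^{-|\zeta|}-e^{-2|\zeta|}\in[0,1]$. By Plancherel's formula,
\[
\int\Gamma(u,y)^2dy=\frac1{8\pi^3u^2}\int\varphi(\delta\zeta)^2\,\frac{4\sin^2(\zeta V'u/2)}{\zeta^2}\,d\zeta .
\]
The first claim follows from $|\sin s|\leqslant|s|$ and $\int4\sin^2(\zeta h/2)\zeta^{-2}d\zeta=2\pi|h|$. Next, Plancherel's formula in $y$ and then in $u$ gives, for $h\in L^2$ and a bounded $\chi$ with compact support,
\begin{equation}\label{E:ridge}
\iint_{\R^2}\Big|\int h(y+vu)\chi(v)\,dv\Big|^2dy\,du=\int\chi^2\cdot\int\frac{|\mathcal Fh(\zeta)|^2}{|\zeta|}\,d\zeta .
\end{equation}
Applied to the derivatives of \eqref{E:Gamma}, this gives $\iint|\nabla\Gamma|^2\leqslant C\int|\zeta|\varphi(\delta\zeta)^2d\zeta\leqslant C/\delta^2$. Moreover $\iint(b'\Gamma)^2\leqslant C\Omega^2/\delta\leqslant C/\delta^2$. So the gradient of $\kappa_\delta^{\rm c}$ has norm $O(1/\delta)$ in $L^2(\R^2)$, which proves the second claim.

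(d) For the sine part, use $|a(u)|\leqslant C/(|u|+\delta)$ and $|\Phi(s/\delta)-\Phi(s/\delta')|\leqslant C\delta'/(\delta'+|s|)$. The cosine part of the difference is $b(u)\{\Theta(y+w_+u)-\Theta(y+w_-u)\}/(2\pi u)$, where
\[
\Theta(s)=\frac1\pi\log\frac{s^2+\delta^2}{s^2+\delta'^2}-\frac1{2\pi}\log\frac{s^2+4\delta^2}{s^2+4\delta'^2}.
\]
For $|u|\geqslant\delta$, use $|\Theta(s)|\leqslant C(\log n)\delta'/(\delta'+|s|)$. For $|u|<\delta$, use the mean value theorem and $|\Theta'(s)|\leqslant C/(\delta+|s|)\leqslant C\delta^{-1}\delta'/(\delta'+|s|)$.
\end{proof}

\noindent{\bf Step 3: deviations of the linear estimators.}
Split the data into a \emph{pilot sample} of size $\lfloor n/\log n\rfloor$ and a \emph{main sample} made of the rest. Consider either one, of size $\bar n$, and compute the counts $n_i$ within it. By Chernoff's bound and the uniform continuity of $f_X$, outside an event of probability $O(1/n)$ each cell contains $(1+o(1))\bar n\ell f_X(u)$ observations, uniformly over the cells and their points $u$. We condition on ages with this property in both samples.

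For a bounded function $g$ on $D$, put
\[
\mathbb S(g)=\sum_i n_i^{-1}\int_{J_i}g(u,Y_i)\,du,\qquad Z(g)=\mathbb S(g)-\E\,\mathbb S(g).
\]
Then $\widehat F_\delta(p)=\mathbb S(\kappa_{\delta,p})$. For smooth $g$, an integration by parts and \eqref{E:lip} show that $\E\,\mathbb S(g)$ is within $C\ell\|\partial_yg\|_1$ of $\int_J\E g(u,G(u))\,du$. So Lemmas~\ref{L:rep} and~\ref{L:ker}(a) give
\begin{equation}\label{E:bias}
|\E\widehat F_{\delta_j}(p)-F_{\delta_j}(p)|\leqslant n^{-1}+C\ell\log^2n=o(n^{-1/2}).
\end{equation}
The terms of $\mathbb S(g)$ are independent and bounded by $C\|g\|_\infty/\bar n$. By the Cauchy-Schwarz inequality and (G.3), the $i$-th one has second moment at most $M\ell n_i^{-2}\int_{J_i}\int g^2\,dy\,du$. Bernstein's inequality gives, for $s>0$,
\begin{equation}\label{E:bern}
\PP\Big(|Z(g)|>\sqrt{\frac{2v(g)s}{\bar n}}+\frac{C\|g\|_\infty s}{\bar n}\Big)\leqslant2e^{-s},\qquad v(g)=(1+o(1))M\iint_D\frac{g(u,y)^2}{f_X(u)} .
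\end{equation}

From now on $\widehat F_{\delta_j}$ is computed from the main sample. In Lemma~\ref{L:ker}(c), the ages at distance more than $1/\log n$ from $x$ contribute $O(\log\log n)$. At the other ages, $f_X\geqslant f_*-o(1)$. Hence
\begin{equation}\label{E:var}
v(\kappa^{\rm c}_{\delta_j,p})\leqslant\frac{MV'}{2\pi^2f_*}\log\frac1{\delta_j}+o(\log n)=\Big(\frac{\sigma'^2\tau_j}2+o(1)\Big)\log n .
\end{equation}

\begin{proposition}\label{P:dev}
Fix $1\leqslant j\leqslant N$, $d\geqslant0$ and $\gamma>0$. If a non-random set $E\subset Q_n$ can be covered by at most $n^{d+o(1)}$ squares of side $\delta_j$, then with probability $1-o(1)$, uniformly in $E$,
\[
\max_E|\widehat F_{\delta_j}-F_{\delta_j}|\leqslant\big(\sqrt{\tau_jd}+\gamma\big)\lambda_n' .
\]
\end{proposition}

\begin{proof}
We use \eqref{E:bern} with $s=O(\log n)$. By Lemma~\ref{L:ker}(a), its term in $\|g\|_\infty$ is then $O(\sqrt{\log n/n})=o(\lambda_n)$.

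For the cosine part, choose one point of $E$ in each square that meets $E$. At these points apply \eqref{E:bern} and \eqref{E:var} with $s=(d+\gamma^2/4)\log n$. The maximum over them is at most $(\sqrt{\tau_jd}+\gamma/2+o(1))\lambda_n'$. The kernel at any other point differs from the kernel at its chosen point by a function of $L^2$ norm $O(1)$, by Lemma~\ref{L:ker}(c). With $s=2\log n$, all these $O(n)$ increments are $O(\sqrt{\log n/n})$.

For the sine part, argue in the same way with $O(\log^8n)$ squares of side $(\log n)^{-4}$, using Lemma~\ref{L:ker}(b). Take $s=9\log\log n$ at the chosen points and $s=2\log n$ for the increments. The maximum is $O(\sqrt{\log n\log\log n/n})=o(\lambda_n)$. We conclude by \eqref{E:bias}.
\end{proof}

\noindent{\bf Step 4: the fine scales can be learned at most points.}
Let $R_j=F_{\delta_N}-F_{\delta_j}$ and $\eta=n^{-1/2}$. This step is where we use the fact that a population is a \emph{positive} measure on curves.

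\begin{proposition}\label{P:pilot}
For $1\leqslant j<N$ there is an estimator $\widetilde R_j$, based on the pilot sample, such that with probability $1-o(1)$ the set
\[
E_j=\{p\in Q_n:|\widetilde R_j(p)-R_j(p)|>5\eta\}
\]
has at most $2e_j$ points, where $e_j=n^2\delta_j^3\log^{13}n=n^{2-3\tau_j/2+o(1)}$.
\end{proposition}

\begin{proof}
\emph{A finite net.} We have $R_j(p)=\E h(t-G(x))$, where $h(y)=\Phi(y/\delta_N)-\Phi(y/\delta_j)$. Since $|h|\leqslant1$ and $\int|h|\leqslant C\delta_j$, (G.3) gives $\E h(t-G(x))^2\leqslant C\delta_j$. Draw $m=\lceil n\delta_j\log^2n\rceil$ independent curves $G_l$ from the population. By Bernstein's inequality, with positive probability
\[
\max_{p\in Q_n}\Big|\frac1m\sum_{l\leqslant m}h(t-G_l(x))-R_j(p)\Big|\leqslant C\sqrt{\frac{\delta_j\log n}m}+\frac{C\log n}m=o(\eta).
\]
The curves satisfying (G.1) have a $1/n$-net, for the uniform norm on $J$, of size $\exp(C\log^2n)$. To see this, cover $J$ by finitely many discs of radius $\rho/2$ centred on $J$, keep $O(\log n)$ Taylor coefficients on each, and round them. Moving each $G_l$ to this net changes the average by at most $C/(n\delta_N)=o(\eta)$. So there is a set $\mathcal N$ of functions on $Q_n$, not depending on the population, with
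\[
\log\#\mathcal N\leqslant Cn\delta_j\log^4n,
\]
which contains some $R^*$ with $\max|R^*-R_j|\leqslant\eta$.

\emph{Averages over large sets.} Let $k=\kappa_{\delta_N}-\kappa_{\delta_j}$ and $\widehat R(p)=\mathbb S(k_p)$, computed from the pilot sample. Integrate the bound of Lemma~\ref{L:ker}(d) in $y$ and then in $u$, or sum it in $t$ and then in $x$. As the mesh of $Q_n$ is at most $\delta_N$, we get
\[
\|k_p\|_1\leqslant C\delta_j\log^3n,\qquad\sum_{p\in Q_n}|k_p(u,y)|\leqslant Cn\delta_j\log^3n .
\]
For $E\subset Q_n$ with $\#E\geqslant e_j$, let $g_E$ be the average of $k_p$ over $p\in E$. Then
\[
\|g_E\|_\infty\leqslant Cn\delta_j(\log n)^3/e_j,\qquad v(g_E)\leqslant C\|g_E\|_1\|g_E\|_\infty\leqslant Cn\delta_j^2(\log n)^6/e_j .
\]
Take $s=n\delta_j\log^5n$ and $\bar n=\lfloor n/\log n\rfloor$ in \eqref{E:bern}. The two terms of the threshold are at most $C/\sqrt{n\log n}$ and $C/(n\delta_j\log^4n)$, and both are $o(\eta)$.

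Let $\mathcal E$ be the family of those sets $\{R-R'>4\eta\}$, with $R,R'\in\mathcal N$, that have at least $e_j$ points. It has at most $(\#\mathcal N)^2=e^{o(s)}$ members. With \eqref{E:bias}, it follows that with probability $1-o(1)$ the average of $\widehat R-R_j$ over each $E\in\mathcal E$ lies in $[-\eta,\eta]$.

\emph{The estimator.} Let $\widetilde R_j$ be the first $R\in\mathcal N$ such that the average of $\widehat R-R$ over each $E\in\mathcal E$ lies in $[-2\eta,2\eta]$, or $0$ if there is none. On the event above, $R^*$ has this property. So the average of $\widetilde R_j-R^*$ over each $E\in\mathcal E$ lies in $[-4\eta,4\eta]$. Hence neither $\{\widetilde R_j-R^*>4\eta\}$ nor $\{R^*-\widetilde R_j>4\eta\}$ belongs to $\mathcal E$. Both have fewer than $e_j$ points, and their union contains $E_j$.
\end{proof}

\noindent{\bf Step 5: comparison of the scales.}
Put $\widetilde R_N=0$, $E_N=\emptyset$, $E_0=Q_n$ and $T_j=\widehat F_{\delta_j}+\widetilde R_j$. By \eqref{E:smooth},
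\begin{equation}\label{E:Tj}
T_j-F=\widehat F_{\delta_j}-F_{\delta_j}+o(\lambda_n)\quad\text{on }Q_n\setminus E_j .
\end{equation}
For $p\in Q_n$, let $\mathcal Y(p)$ be the set of the real $y$ for which there is $j\in\{1,\dots,N\}$ with
\begin{equation}\label{E:rule}
\begin{aligned}
|y-T_j(p)|&\leqslant(2\theta-\tau_j+2/N)\lambda_n',\\
|y-T_i(p)|&\leqslant(\tau_i+2/N)\lambda_n'\qquad\text{for all }i\geqslant j .
\end{aligned}
\end{equation}
If $y$ and $y'$ satisfy this with indices $j\leqslant j'$, we compare both with $T_{j'}(p)$ and obtain
\begin{equation}\label{E:diam}
\operatorname{diam}\mathcal Y(p)\leqslant2(\theta+2/N)\lambda_n' .
\end{equation}

We claim that, with probability $1-o(1)$, $F(p)\in\mathcal Y(p)$ for all $p\in Q_n$. Condition on a pilot sample for which the conclusions of Proposition~\ref{P:pilot} hold. The sets $E_j$ are then non-random. For each $j$, apply Proposition~\ref{P:dev} with $\gamma=1/(4N)$ twice: to $Q_n$ with $d=\tau_j$, and to $E_{j-1}$ with $d=2-\frac32\tau_{j-1}$.

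Given $p$, let $j\geqslant1$ be the least index such that $p\notin E_i$ for all $i\geqslant j$. By \eqref{E:Tj} and the first application, $y=F(p)$ satisfies the second line of \eqref{E:rule}. Moreover $p\in E_{j-1}$. With $s=1-\tau_j$,
\[
\tau_j\Big(2-\frac32\tau_{j-1}\Big)\leqslant\frac12+s+\frac3{2N}\leqslant\Big(\frac1{\sqrt2}+s+\frac3{2N}\Big)^2=\Big(2\theta-\tau_j+\frac3{2N}\Big)^2 .
\]
So the second application gives the first line of \eqref{E:rule}, and the claim holds.

Fix $c\in[\theta,1]$. Define $\widetilde F(p)$ as the point of the interval $[T_N(p)\pm(1-c)\lambda_n']$ nearest to $\frac12(\min\mathcal Y(p)+\max\mathcal Y(p))$, or as $T_N(p)$ if $\mathcal Y(p)$ is empty. By \eqref{E:diam} and the inclusion $\mathcal Y(p)\subset[T_N(p)\pm(1+2/N)\lambda_n']$, every point of $\mathcal Y(p)$ is within $(c+2/N)\lambda_n'$ of $\widetilde F(p)$. Extend $\widetilde F$ to $Q$ by its value at a nearest grid point, truncate it to $[0,1]$, and set it to $0$ for $t<-B$ and to $1$ for $t>B$. Then, with probability $1-o(1)$,
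\begin{equation}\label{E:final}
\|\widetilde F-F\|\leqslant(c+2/N+o(1))\lambda_n' .
\end{equation}
Proposition~\ref{P:dev} with $d=0$ shows that, at any given point, the error is at most $(1-c)\lambda_n'+o_{\PP}(\lambda_n)$. Finally $v(\kappa_{\delta_N,p})=O(\log n)$, so \eqref{E:bern} with $s=2\log n$ gives $\|\widetilde F-F\|\leqslant C\lambda_n$ outside an event of probability $O(1/n)$. As the error never exceeds $1$, the bound \eqref{E:final} also holds in expectation.

All these statements are uniform over $\cP$. Take $w_\pm=v_\pm\pm1/N$, and let $N$ tend to infinity slowly enough with $n$. We find that $(1-c,c)$ is attainable for $\theta\leqslant c\leqslant1$, which is the sufficiency in Theorem~\ref{T:trade}. The choice $c=\theta$ gives \eqref{E:up} and the upper bound in \eqref{E:risk}.\hfill$\square$

\subsection{Lower bound part}

Move the origin of the ages to a point of $I$ where $f_X=f_*$. Fix $0<\epsilon<1/4$ and $M_0<M$, so close to $M$ that (B) holds with $M_0$. Put
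\[
a_0=\frac1{2M_0},\quad\sigma_0=\sigma\sqrt{\frac{M_0}M},\quad\beta_n=\frac{2\sigma_0}{\sqrt n},\quad k_0=n^\epsilon,\quad k_*=n^{1/2-\epsilon}.
\]
Let $Q^0\subset Q$ be a square of side $1/\log n$ with a corner at $(0,0)$.

\medskip
\noindent{\bf Step 1: populations of lines with peaks.}
Let $\psi\geqslant0$ be even, smooth and supported in $[-1,1]$, with $\psi(0)=1$. For $k_0\leqslant k\leqslant k_*$ define
\[
\xi_k(s)=\int_{k_0}^k\psi(hs)\frac{dh}h,\qquad\xi=\xi_{k_*}.
\]
Then $\xi_k\geqslant0$, it vanishes for $|s|\geqslant1/k_0$, and
\begin{equation}\label{E:xi}
|\xi_k'(s)|=\frac{|\psi(ks)-\psi(k_0s)|}{|s|}\leqslant\frac C{|s|+1/k_*},\qquad\int\xi_k^2\leqslant\frac C{k_0}.
\end{equation}
For a finite signed measure $\omega$ on $Q^0$, put $\Delta_\omega(a,v)=\beta_n\int\xi'(a+vx-t)\,\omega(dx,dt)$. Call $\omega$ \emph{admissible} if $|\Delta_\omega|\leqslant1/\log n$ on $[-a_0,a_0]\times[v_-,v_+]$. In that case $(M_0+\Delta_\omega)/V$ is a probability density on this rectangle, because $\int\xi'=0$. If $(U,W)$ has this density, then $G(x)=U+Wx$ defines a population in $\cPl$: its conditional density is at most $M_0+1/\log n$, and (G.1) follows from (B). Let $P_\omega$, $F_\omega$ and $f_\omega$ be the corresponding law of $(X,Y)$, {\it cond-cdf} and conditional density. For $\omega$ not admissible, we give these symbols their values at $\omega=0$.

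For $p=(x,t)\in Q^0$, let
\[
r_{k,p}(u,y)=\frac1V\int_{v_-}^{v_+}\xi_k'\big(y-t-v(u-x)\big)\,dv ,
\]
and write $[p]$ for the unit mass at $p$. Among admissible measures, adding $z[p]$ to $\omega$ adds $z\beta_nr_{k_*,p}$ to $f_\omega$. For $z>0$, it does not decrease $F_\omega$ anywhere, since $\xi\geqslant0$, and it increases $F_\omega(p)$ by $zH_n$, where
\begin{equation}\label{E:height}
H_n=\beta_n\xi(0)=(1-4\epsilon)\sqrt{M_0/M}\;\lambda_n .
\end{equation}

We record three facts on the densities. First, $f_\omega=(1+o(1))f_0$ uniformly. Second, $f_0=M_0$ on a fixed neighbourhood of $(0,0)$. Third, $f_0\geqslant1/C$ wherever $u\in J$ and $r_{k,p}(u,y)\neq0$. Indeed, at such a point $|y-vu|\leqslant a_0/2$ for some $v\in[v_-,v_+]$. So $|y-v'u|\leqslant a_0$ for a set of slopes $v'\in[v_-,v_+]$ of measure at least $\min(V,a_0/(2|J|))$.

\medskip
\noindent{\bf Step 2: the scores are logarithmically correlated.}
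Let $\omega$ be admissible and put $s_{k,p}=\beta_nr_{k,p}/f_\omega$, with $0/0=0$. These functions are centred under $P_\omega$ and bounded by $Cn^{-\epsilon}$. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(P_\omega)$.

\begin{lemma}\label{L:cov}
Uniformly in $\omega$, in $p,q\in Q^0$ and in $k,k'\in[k_0,k_*]$,
\[
n\langle s_{k,p},s_{k',q}\rangle=4\log_+\frac{\min(k,k',|p-q|^{-1})}{k_0}+o(\log n).
\]
If $|p-q|>(\log n)^2/k_0$, the left side is $o(1)$.
\end{lemma}

\begin{proof}
Let $\phi(s)=\pi^{-1}\int_s^\infty\mathcal F\psi$, so that $\phi(0)=1$. For $\zeta>0$ we have $\mathcal F\xi_k(\zeta)=\pi\phi_k(\zeta)/\zeta$, where $\phi_k(\zeta)=\phi(\zeta/k)-\phi(\zeta/k_0)$. Write $p-q=(x',t')$. The computation that gave \eqref{E:ridge} gives
\[
\iint_{\R^2}r_{k,p}\,r_{k',q}=\frac{2\pi^2}{V^2}\int_{v_-}^{v_+}\int_0^\infty\phi_k(\zeta)\phi_{k'}(\zeta)\cos\big(\zeta(t'-vx')\big)\frac{d\zeta}\zeta\,dv .
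\]
The function $\phi_k$ is bounded, and differs from the indicator of $[k_0,k]$ by $O(1)$ in $L^1(d\zeta/\zeta)$. So the inner integral is
\[
\log_+\big\{\min(k,k',|t'-vx'|^{-1})/k_0\big\}+O(1).
\]
For $p\neq q$, the integral over $v$ of $\big|\log(|t'-vx'|/|p-q|)\big|$ is $O(1)$. Therefore
\begin{equation}\label{E:flat}
\iint_{\R^2}r_{k,p}\,r_{k',q}=\frac{2\pi^2}V\log_+\frac{\min(k,k',|p-q|^{-1})}{k_0}+O(1).
\end{equation}

Next, integrating $\xi_k'$ in $v$ and using \eqref{E:xi}, we get $\int r_{k,p}^2\,dy\leqslant C/\{k_0(u-x)^2\}$. Also $r_{k,p}$ vanishes unless $|y-t|\leqslant\bar v|u-x|+1/k_0$. So for $R\geqslant2/k_0$,
\begin{equation}\label{E:tail}
\iint_{|(u,y)-p|>R}r_{k,p}^2\leqslant\frac C{k_0R}.
\end{equation}
Now $n\langle s_{k,p},s_{k',q}\rangle=4\sigma_0^2\iint_{J\times\R}r_{k,p}\,r_{k',q}\,f_X/f_\omega$. The weight $f_X/f_\omega$ is bounded where the integrand is not zero, and it equals $f_*/M_0+o(1)$ within distance $1/\log n$ of $Q^0$. The first claim follows from \eqref{E:flat}, \eqref{E:tail}, the Cauchy-Schwarz inequality and the identity $\sigma_0^2=M_0V/(2\pi^2f_*)$.

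For the second, every point is at distance at least $|p-q|/2$ from $p$ or from $q$. By \eqref{E:flat} and \eqref{E:tail}, $\iint|r_{k,p}\,r_{k',q}|\leqslant C\{\log n/(k_0|p-q|)\}^{1/2}=o(1)$.
\end{proof}

\noindent{\bf Step 3: one randomly placed peak is invisible.}

\begin{proposition}\label{P:mix}
Fix $z$ with $0<|z|\leqslant1$. Let $\Pi$ be a probability measure on $Q^0$ such that
\begin{equation}\label{E:spread}
(\Pi\otimes\Pi)\big(|p-q|\leqslant1/k\big)\leqslant k^{-2z^2}\log^4n\qquad(1\leqslant k\leqslant k_*).
\end{equation}
Suppose that $\omega$ and all the measures $\omega+z[p]$ are admissible. Then the total variation distance between $\int P_{\omega+z[p]}^{\otimes n}\,\Pi(dp)$ and $P_\omega^{\otimes n}$ tends to zero, uniformly in $\omega$ and $\Pi$.
\end{proposition}

\begin{proof}
Expectations are taken under $P_\omega^{\otimes n}$. Put $s_p=s_{k_*,p}$. The likelihood ratio of $P^{\otimes n}_{\omega+z[p]}$ is $\mathcal L_p=\prod_i\{1+zs_p(X_i,Y_i)\}$. Fix an integer $N>3/(2z^2\epsilon)$. For $0\leqslant j\leqslant N$, let
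\[
k_j=k_0(k_*/k_0)^{j/N},\qquad m_j=4z^2\log(k_j/k_0),\qquad S_{j,p}=z\sum_is_{k_j,p}(X_i,Y_i).
\]
Let $A_p$ be the event that $S_{j,p}\leqslant m_j+N^{-1}\log n$ for all $j$. By Lemma~\ref{L:cov}, under $P^{\otimes n}_{\omega+z[p]}$ the sum $S_{j,p}$ has mean $m_j+o(\log n)$ and variance $O(\log n)$. So the truncated ratio $\mathcal L=\int\mathcal L_p\mathbf 1_{A_p}\Pi(dp)$ satisfies $\E\mathcal L\to1$. It suffices to show that $\E\mathcal L^2\leqslant1+o(1)$. For then $\mathcal L\to1$ in $L^1$, and the full likelihood ratio is at $L^1$ distance $1-\E\mathcal L$ from $\mathcal L$.

If $|p-q|>(\log n)^2/k_0$, then $\E\mathcal L_p\mathcal L_q=(1+z^2\langle s_p,s_q\rangle)^n=1+o(1)$.

For any other pair, let $j$ be the largest index with $k_j\leqslant|p-q|^{-1}$, or $j=0$ if there is none. Put $g=zs_{k_j,p}$. By Lemma~\ref{L:cov}, each of $n\langle g,g\rangle$, $nz\langle g,s_p\rangle$ and $nz\langle g,s_q\rangle$ equals $m_j+o(\log n)$, and
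\[
nz^2\langle s_p,s_q\rangle\leqslant m_j+(2/N+o(1))\log n .
\]
Use $\mathbf 1_{A_p}\leqslant n^{1/N}e^{m_j-S_{j,p}}$ and expand to the second order. The first order terms are centred, and the remainder in each factor has expectation $O(n^{-1-\epsilon}\log n)$. Hence
\begin{align*}
\E\,\mathcal L_p\mathcal L_q\mathbf 1_{A_p}
&\leqslant n^{1/N}e^{m_j}\Big(\int(1+zs_p)(1+zs_q)e^{-g}\,dP_\omega\Big)^n\\
&\leqslant n^{1/N}\exp\Big(m_j+nz^2\langle s_p,s_q\rangle-nz\langle g,s_p+s_q\rangle+\frac n2\langle g,g\rangle+o(1)\Big)\\
&\leqslant n^{3/N+o(1)}e^{m_j/2}=n^{3/N+o(1)}(k_j/k_0)^{2z^2}.
\end{align*}
By \eqref{E:spread}, these pairs of index $j$ have measure at most $k_j^{-2z^2}n^{o(1)}$; for $j=0$, apply it with $k=k_0/\log^2n$. Their total contribution to $\E\mathcal L^2$ is at most $(N+1)n^{3/N-2z^2\epsilon+o(1)}$, which tends to zero.
\end{proof}

The uniform law on $Q^0$ satisfies \eqref{E:spread} with $z=1$, the left side being at most $4k^{-2}\log^2n$.

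\medskip
\noindent{\bf Step 4: a population can carry $k_*$ peaks.}
Call a finite sum $\mu$ of unit masses on $Q^0$ \emph{good} if:
\begin{enumerate}
\item[(i)] $\beta_n\int|\xi'(a+vx-t)|\,\mu(dx,dt)\leqslant n^{-\epsilon/2}$ on $[-a_0,a_0]\times[v_-,v_+]$;
\item[(ii)] the probability measure $\mu/\mu(Q^0)$ satisfies \eqref{E:spread} with $z^2=1/2$.
\end{enumerate}
A single unit mass changes $\Delta_\omega$ by $O(n^{-\epsilon})$. So, if $\mu$ is good, then $2\theta\mu$ plus a bounded number of point masses with bounded weights is admissible.

\begin{lemma}\label{L:good}
If $\mu$ is made of $S$ independent uniform points of $Q^0$, where $k_*\leqslant S\leqslant3k_*$, then $\mu$ is good with probability $1-o(1)$, uniformly in $S$.
\end{lemma}

\begin{proof}
For fixed $(a,v)$ and a uniform point $(x,t)$, the variable $(1+k_*|a+vx-t|)^{-1}$ lies in $[0,1]$ and has mean at most $C(\log n)^2/k_*$. By Chernoff's bound, the sum of $S$ independent copies is at most $C\log^2n$, outside an event of probability $e^{-\log^2n}$. Take a union bound over a grid of mesh $1/k_*$ in $(a,v)$. Between grid points, each term changes by a bounded factor. By \eqref{E:xi}, the left side of (i) is then at most $C\beta_nk_*\log^2n\leqslant n^{-\epsilon/2}$.

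For (ii), the left side of \eqref{E:spread} has expectation at most $S^{-1}+4k^{-2}\log^2n\leqslant5k^{-1}\log^2n$. By Markov's inequality, it exceeds $\frac12k^{-1}\log^4n$ with probability at most $10/\log^2n$. Take a union bound over the $O(\log n)$ powers of two in $[1,k_*]$, and use the monotonicity in $k$.
\end{proof}

\noindent{\bf Step 5: many populations explain the same data.}
Let $S$ be uniform on $\{\lceil k_*\rceil+1,\dots,2\lceil k_*\rceil\}$, and let $\mu_0$ be made of $S$ independent uniform points of $Q^0$. Let $\mathbb B$ be the joint law of $\mu_0$ and of a sample drawn from $P^{\otimes n}_{2\theta\mu_0}$. This is a Bayesian model whose prior is carried by $\cPl$.

Fix an integer $m$. Draw further independent uniform points $q_1,\dots,q_m$ of $Q^0$, and put $\mu_l=\mu_0+\sum_{i\leqslant l}[q_i]$. Then draw a sample $\mathcal D$ from $P_\omega^{\otimes n}$, where
\[
\omega=2\theta\mu_0+\sum_{i\leqslant m}[q_i].
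\]
We claim that, \emph{for every} $l\in\{0,\dots,m\}$, the law of $(\mu_l,\mathcal D)$ is within $o(1)$ of $\mathbb B$ in total variation.

The laws of $\mu_l$ and $\mu_0$ are within $m/k_*$ of each other, since those of $S+l$ and $S$ are. By Lemma~\ref{L:good} we may condition on a good $\mu_l$. As $2\theta-1/\sqrt2=1$,
\[
\omega=2\theta\mu_l-\frac1{\sqrt2}\sum_{i\leqslant l}[q_i]+\sum_{i>l}[q_i].
\]
Given $\mu_l$, the points $q_1,\dots,q_l$ are drawn without replacement from its atoms, and the other $q_i$ are independent and uniform on $Q^0$. At a cost of at most $m^2/k_*$ in total variation, we may draw $q_1,\dots,q_l$ with replacement. Now integrate out $q_m,\dots,q_1$ one at a time, by Proposition~\ref{P:mix}. For $i>l$, use $z=1$ and the uniform law. For $i\leqslant l$, use $z=-1/\sqrt2$ and $\Pi=\mu_l/\mu_l(Q^0)$. All the measures involved are admissible. Each step removes one term of $\omega$ at a cost $o(1)$. So the conditional law of $\mathcal D$ is within $o(1)$ of $P^{\otimes n}_{2\theta\mu_l}$, which proves the claim.

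If $\mu_0$ is good and $l<l'$, then $F_{2\theta\mu_{l'}}-F_{2\theta\mu_l}\geqslant2\theta H_n$ at the point $q_{l'}$, by Step 1. For any estimator $T_n$, at most one of the $m+1$ events
\[
\|T_n(\mathcal D)-F_{2\theta\mu_l}\|<\theta H_n,\qquad0\leqslant l\leqslant m,
\]
can then occur. By the claim, uniformly in $T_n$,
\[
\inf_{\cPl}\PP\big(\|T_n-F\|<\theta H_n\big)\leqslant\mathbb B\big(\|T_n-F_{2\theta\mu_0}\|<\theta H_n\big)\leqslant\frac1{m+1}+o(1).
\]
Here $m$ is arbitrary and, by \eqref{E:height}, $H_n/\lambda_n$ is as close to $1$ as we wish. This proves \eqref{E:low}. The lower bound in \eqref{E:risk} follows, and the proof of Theorem~\ref{T:main} is complete.\hfill$\square$

\subsection{End of the proof of Theorem~\ref{T:trade}}

Let $(b,c)$ be attained by $T_n$. Then $c\geqslant\theta$ by \eqref{E:low}. Fix $\varepsilon>0$. Since $F_{[p]}(p)=F_0(p)+H_n$, the pointwise condition shows that the event
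\[
\|T_n-F_0\|\geqslant H_n-(b+\varepsilon)\lambda_n
\]
has probability tending to one under $P_{[p]}^{\otimes n}$, uniformly in $p\in Q^0$. Proposition~\ref{P:mix}, with $\omega=0$, $z=1$ and the uniform law, shows that the same is true under $P_0^{\otimes n}$. Hence
\[
c+\varepsilon\geqslant(1-4\epsilon)\sqrt{M_0/M}-b-\varepsilon .
\]
Letting $\varepsilon,\epsilon\to0$ and $M_0\to M$ gives $b+c\geqslant1$.\hfill$\square$

\end{document}
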